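# Sensitivity of Mismatched Likelihood Ratio Testing: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boroumand and Guillén i Fàbregas showed that a likelihood ratio test loses, in the worst case, $S\sqrt R+o(\sqrt R)$ of its error exponent when the true distribution lies in a relative entropy ball of radius $R$ around the assumed one, and they identified $S$. We prove this theorem in a few lines from $\log z\le z-1$ and the series of the logarithm. The same argument bounds the remainder by an explicit multiple of $R$ at every radius. We also recover their least favorable distributions without Lagrange multipliers.

## I. Introduction and Preliminaries

A tester observes $n$ i.i.d. symbols from a finite alphabet $\mathcal X$ and must choose between two hypotheses, which it models by strictly positive distributions $\hat P_1\neq\hat P_2$. Let $\ell=\log(\hat P_2/\hat P_1)$, with natural logarithms, so that $\mathbb E_Q[\ell]=D(Q\|\hat P_1)-D(Q\|\hat P_2)$, where $D$ is the relative entropy. The likelihood ratio test selects the second hypothesis when the empirical mean of $\ell$ reaches a threshold $\hat\gamma$. Its errors are described by the sets of distributions

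$$\hat{\mathcal Q}_1=\{Q:\mathbb E_Q[\ell]\ge\hat\gamma\},\qquad \hat{\mathcal Q}_2=\{Q:\mathbb E_Q[\ell]\le\hat\gamma\}.\tag{1}$$

If the data under hypothesis $i$ actually follow a strictly positive $P$, and $\min\ell<\hat\gamma<\max\ell$, Sanov's theorem [3] gives the error exponent

$$\min_{Q\in\hat{\mathcal Q}_i}D(Q\|P).\tag{2}$$

All statements below concern these minima. Swapping $\hat P_1$ with $\hat P_2$ and negating $\hat\gamma$ exchanges the two sets in (1), so proofs are needed only for $i=1$.

We use two classical facts, each with a one-line proof. The first is a linearized form of the Donsker–Varadhan inequality [4]: for distributions $Q$ and $P$ with $P>0$, and any function $g>-1$,

$$D(Q\|P)\ \ge\ \mathbb E_Q[\log(1+g)]-\mathbb E_P[g].\tag{3}$$

Indeed, $\log z\le z-1$ gives $\mathbb E_Q\big[\log\frac{(1+g)P}{Q}\big]\le\mathbb E_P[1+g]-1$.

The second, found in [5], concerns the tilts of a distribution $P>0$,

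$$T_\mu P=\frac{P\,e^{\mu\ell}}{\mathbb E_P[e^{\mu\ell}]}.\tag{4}$$

If $\mu\ge0$ and $\ell$ has mean $\hat\gamma$ under $T_\mu P$, then

$$\mathbb E_Q\Big[\log\frac{T_\mu P}{P}\Big]\ \ge\ D(T_\mu P\|P)\qquad\text{for all }Q\in\hat{\mathcal Q}_1,\tag{5}$$

because the two sides differ by $\mu(\mathbb E_Q[\ell]-\hat\gamma)$. The left side equals $D(Q\|P)-D(Q\|T_\mu P)$, so $T_\mu P$ is then the unique minimizer in (2) for $i=1$.

The mean of $\ell$ under $T_\mu P$ is continuous and strictly increasing in $\mu$, its derivative being a positive variance, and it tends to $\max\ell$. Since $T_0\hat P_1=\hat P_1$ and $T_1\hat P_1=\hat P_2$, each threshold with

$$-D(\hat P_1\|\hat P_2)\le\hat\gamma\le D(\hat P_2\|\hat P_1)\tag{6}$$

is the mean of $\ell$ under $\hat Q_\lambda=T_\lambda\hat P_1\propto\hat P_1^{1-\lambda}\hat P_2^{\lambda}$ for exactly one $\lambda\in[0,1]$. The swap above preserves (6) and this distribution. The exponents without mismatch are therefore

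$$E_i=D(\hat Q_\lambda\|\hat P_i),\qquad i=1,2.\tag{7}$$

Boroumand and Guillén i Fàbregas [1] minimized (2) over a relative entropy ball around $\hat P_i$. Their main result, [1, Th. 4], is the expansion of this minimum for small radii, which they extended to other divergences in [2]. This note gives a shorter and more elementary proof. The result is restated as Theorem 2, and its whole proof is Appendix B, which relies only on (3) and (5).

Square-root expansions of worst-case expectations are well known in robust optimization [6], [7]. Bounding a mean by applying (3) to a multiple of the centered function is the easy half of the duality used for empirical likelihood [8] and bandits [9]. Gupta, Sethi and Agrawal [10] combine that duality with the scalar bound (19) below to obtain a Bernstein-type estimate, as we do in Appendix C. We claim none of these tools as new. Our observation is that, applied to the single function $\hat Q_\lambda/\hat P_i-1$, they handle the minimizations over $Q$ and $P$ together.

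## II. Mismatched Testing over a Relative Entropy Ball

For $R\ge0$, let the true distribution range over

$$\mathcal B(\hat P_i,R)=\{P:D(\hat P_i\|P)\le R\}.\tag{8}$$

This is a compact convex set of strictly positive distributions. The worst-case exponent is

$$\hat E_i^L(R)=\min_{P\in\mathcal B(\hat P_i,R)}\ \min_{Q\in\hat{\mathcal Q}_i}D(Q\|P).\tag{9}$$

By definition it bounds (2) from below throughout the ball, and the problem is convex because $D$ is jointly convex. Its solutions were described in [1, Th. 3].

**Theorem 1.** *Let $R\ge0$ and $\hat\gamma<\max\ell$. If some $P\in\mathcal B(\hat P_1,R)$ has $\mathbb E_P[\ell]>\hat\gamma$, then $\hat E_1^L(R)=0$. Otherwise, a pair $(Q^L,P^L)$ attains $\hat E_1^L(R)$ if and only if, for some $\mu\ge0$ and $\beta\in[0,1]$,*

$$Q^L=T_\mu P^L,\qquad \mathbb E_{Q^L}[\ell]=\hat\gamma,\tag{10}$$

$$P^L=\beta Q^L+(1-\beta)\hat P_1,\qquad D(\hat P_1\|P^L)=R,\tag{11}$$

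*and such a pair exists. The same holds for $\hat E_2^L(R)$ with $(\hat P_2,-\ell,-\hat\gamma)$ in place of $(\hat P_1,\ell,\hat\gamma)$.*

*Remark 1:* The condition $\hat\gamma<\max\ell$ is implicit in [1], since (10) has no strictly positive solution without it. The proof in [1] uses the Karush–Kuhn–Tucker (KKT) conditions, while Appendix A compares relative entropies directly. Theorem 1 is not used in what follows.

## III. Mismatched Testing Sensitivity

We now turn to the main result, [1, Th. 4].

**Theorem 2.** *For every $\hat\gamma$ satisfying (6) and $i=1,2$, as $R\to0$,*

$$\hat E_i^L(R)=E_i-S_i\sqrt R+o(\sqrt R),\tag{12}$$

*where*

$$S_i^2=2\operatorname{Var}_{\hat P_i}\bigg(\frac{\hat Q_\lambda(X)}{\hat P_i(X)}\bigg).\tag{13}$$

Both endpoints of (6) are included. The case $\hat P_1=\hat P_2$, set aside above, is trivial: (6) forces $\hat\gamma=0$, and $\hat E_i^L(R)=E_i=S_i=0$.

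The proof looks at two points of the ball, $\hat P_i\pm t(\hat Q_\lambda-\hat P_i)$. The point displaced towards $\hat Q_\lambda$ is a candidate in (9) and gives the upper bound. The density of the opposite point with respect to $\hat P_i$, inserted in (3), gives the lower bound for all candidates at once.

*Remark 2:* The proof in [1] has five stages. It obtains continuity of (2) in $P$ from the maximum theorem, computes the gradient by the envelope theorem, and expands (2) in the vector $P-\hat P_i$. It then replaces the ball by a Fisher information ellipsoid and solves the resulting program by the KKT conditions. Quoting an expansion of worst-case expectations, as in [7], would replace only the last two stages. Appendix B needs none of the five. It uses no regularity of (2) in $P$, does not approximate the ball, and solves no auxiliary program. The only function it expands is $\log(1+z)$.

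Replacing that expansion by an inequality sharpens the remainder in (12) to $O(R)$, with constants valid at every radius.

**Lemma 3.** *Let $\hat\gamma$ satisfy (6), and let $M_i=\max_x\hat Q_\lambda(x)/\hat P_i(x)-1$. For every $R\ge0$,*

$$-M_iR\ \le\ \hat E_i^L(R)-E_i+S_i\sqrt R\ \le\ (M_i+3)R.\tag{14}$$

The more general statement [2, Th. 3] follows from Theorem 2 by comparing balls.

**Corollary 4.** *Replace $D(\hat P_i\|P)$ in (8) by the Rényi divergence of order $\alpha>0$, or by $D_f(\hat P_i\|P)=\mathbb E_P[f(\hat P_i/P)]$, where $f$ is convex and twice differentiable, $f(1)=0$ and $f''(1)=\alpha>0$. Then Theorem 2 holds with $S_i/\sqrt\alpha$ in place of $S_i$ in (12).*

**Example 1.** Take the setting of [1, Ex. 1], in which $\hat P_1=\mathrm{Bern}(0.1)$, $\hat P_2=\mathrm{Bern}(0.8)$ and $\hat\gamma=0$. Then $\hat Q_\lambda$ is Bernoulli with parameter $\log4.5/\log36$, so $E_1\approx0.34738$, $S_1\approx1.5072$ and $M_1\approx3.197$. At $R=10^{-4}$, (14) gives $0.3319\le\hat E_1^L(R)\le0.3330$ with no numerical optimization.

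## Appendix

### A. Proof of Theorem 1

If a point $P$ of the ball has $\mathbb E_P[\ell]>\hat\gamma$, take $Q=P$ in (9). Assume from now on that there is no such point.

By compactness a minimizing pair exists; let $(Q^L,P^L)$ be any one. As $\mathbb E_{P^L}[\ell]\le\hat\gamma<\max\ell$, the mean of $\ell$ under $T_\mu P^L$ equals $\hat\gamma$ for some $\mu\ge0$. The uniqueness noted after (5) gives (10).

Next, $D(\hat P_1\|Q^L)\ge R$, since otherwise a slight further tilt of $Q^L$ would lie in the ball and raise the mean of $\ell$ above $\hat\gamma$. By continuity, some mixture $W=\beta Q^L+(1-\beta)\hat P_1$ with $\beta\in[0,1]$ has $D(\hat P_1\|W)=R$. Splitting the expectation of $\log(W/P^L)$ along this mixture (the compensation identity [11]) gives

$$D(W\|P^L)=\beta\big[D(Q^L\|P^L)-D(Q^L\|W)\big]+(1-\beta)\big[D(\hat P_1\|P^L)-R\big].$$

The first bracket is nonpositive by optimality and the second by feasibility. Hence $P^L=W$, which is (11).

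Conversely, assume (10) and (11), so that the pair is feasible. If $\beta=0$, the ball is $\{\hat P_1\}$ and (5) gives optimality. If $\beta=1$, then $D(Q^L\|P^L)=0$. Otherwise put $v=Q^L/P^L-1$ and $t=\beta/(1-\beta)$, so that $\hat P_1=(1-tv)P^L$. For any feasible $(Q,P)$, (3) gives

$$R\ \ge\ D(\hat P_1\|P)\ \ge\ \mathbb E_{\hat P_1}[\log(1-tv)]+t\,\mathbb E_P[v]=R+t\,\mathbb E_P[v].$$

Thus $\mathbb E_P[v]\le0$, and (3) and (5) yield $D(Q\|P)\ge\mathbb E_Q[\log(1+v)]\ge D(Q^L\|P^L)$. ∎

### B. Proof of Theorem 2

Let $u=\hat Q_\lambda/\hat P_1-1$ and $V=\mathbb E_{\hat P_1}[u^2]$. Then $\mathbb E_{\hat P_1}[u]=0$, $\mathbb E_{\hat Q_\lambda}[u]=V$ and $S_1^2=2V$.

Fix $K>V$ and put $t=\sqrt{2R/K}$. For all small $R>0$ we have $1\pm tu>0$ and, for both signs,

$$-\mathbb E_{\hat P_1}[\log(1\pm tu)]=\tfrac12t^2V+O(t^3)\ \le\ \tfrac12t^2K=R.\tag{15}$$

*Upper bound.* With the plus sign, (15) says that the distribution $(1+tu)\hat P_1$ lies in the ball. Pairing it with $\hat Q_\lambda\in\hat{\mathcal Q}_1$ in (9) gives

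$$\hat E_1^L(R)\ \le\ E_1-\mathbb E_{\hat Q_\lambda}[\log(1+tu)]=E_1-tV+O(t^2).\tag{16}$$

*Lower bound.* Let $P\in\mathcal B(\hat P_1,R)$ and $Q\in\hat{\mathcal Q}_1$. By (3) with $g=u$, followed by (5),

$$D(Q\|P)\ \ge\ E_1-\mathbb E_P[u].\tag{17}$$

By (3) applied to $D(\hat P_1\|P)\le R$ with $g=-tu$,

$$t\,\mathbb E_P[u]\ \le\ R-\mathbb E_{\hat P_1}[\log(1-tu)].\tag{18}$$

With the minus sign, (15) bounds the right side by $2R=t^2K$. Hence $\hat E_1^L(R)\ge E_1-tK$.

Together, the two bounds read

$$V\sqrt{2/K}-O(\sqrt R)\ \le\ \frac{E_1-\hat E_1^L(R)}{\sqrt R}\ \le\ \sqrt{2K}.$$

Let $R\to0$ and then $K\downarrow V$. Both sides tend to $\sqrt{2V}=S_1$, also when $V=0$. ∎

### C. Proof of Lemma 3

Keep $u$ and $V$ as above, so that $-1<u\le M_1$. If $R=0$ or $V=0$, then $\hat E_1^L(R)=E_1$ and (14) holds. Otherwise let $s=\sqrt{2R/V}$, so that $sV=2R/s=S_1\sqrt R$. For $0<c\le\min\{1,1+z\}$,

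$$z-\log(1+z)=\int_0^z\frac{y}{1+y}\,dy\ \le\ \frac{z^2}{2c}.\tag{19}$$

For the lower bound take $t=s/(1+sM_1)$. Then $1-tu\ge1-tM_1=t/s$. Inequality (18) holds whenever $1-tu>0$, and combined with (19) for $c=t/s$ it gives

$$\mathbb E_P[u]\ \le\ \frac Rt+\frac{sV}2=S_1\sqrt R+M_1R$$

throughout the ball. Now apply (17).

For the upper bound take $t=s/(1+s)$. Then $1+tu\ge1-t=t/s$, and (19) together with $t\le s$ gives

$$-\log(1+tu)\ \le\ -tu+\tfrac12s^2u^2.$$

Averaging under $\hat P_1$ shows that $(1+tu)\hat P_1$ lies in the ball, so the inequality in (16) applies. Averaging under $\hat Q_\lambda\le(1+M_1)\hat P_1$ then gives

$$\hat E_1^L(R)\ \le\ E_1-tV+(1+M_1)R.$$

Finally, $tV\ge(s-s^2)V=S_1\sqrt R-2R$. ∎

### D. Proof of Corollary 4

Let $d(P)$ denote the new divergence between $\hat P_1$ and $P$. Expanding $f$ at $1$ gives, as $P\to\hat P_1$,

$$D_f(\hat P_1\|P)=\Big(\frac\alpha2+o(1)\Big)\sum_x\frac{(\hat P_1(x)-P(x))^2}{P(x)}.$$

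Relative entropy is the case $f(y)=y\log y$, with $f''(1)=1$. The Rényi divergence of order $\alpha\ne1$ equals $\frac1{\alpha-1}\log(1+(\alpha-1)D_f)$ for $f(y)=\frac{y^\alpha-1}{\alpha-1}$, and is increasing in $D_f$. In all cases, therefore, the $d$-balls are convex and $d(P)/D(\hat P_1\|P)\to\alpha$ as $P\to\hat P_1$.

On any sufficiently small Euclidean sphere around $\hat P_1$ in the simplex, $d$ is thus bounded away from zero. By convexity, the $d$-balls shrink to $\hat P_1$ as $R\to0$, as do the relative entropy balls. So for each $\delta\in(0,1)$ and all small $R$,

$$\mathcal B\big(\hat P_1,(1-\delta)R/\alpha\big)\subseteq\{P:d(P)\le R\}\subseteq\mathcal B\big(\hat P_1,(1+\delta)R/\alpha\big).$$

Apply Theorem 2 to the inner and outer balls and let $\delta\to0$. ∎
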